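# Do Deep GPs Satisfy the Manifold Hypothesis? Sharp Dimension and Smoothness Thresholds at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba and Mannor showed that, below a critical bandwidth $r_c(d)$, compositions of RBF Gaussian processes on $\mathbb R^d$ have a non-degenerate limit. A draw from this limit is a random probability measure $M$, which they proposed as a generative prior. We ask whether $M$ lives on a submanifold, and how smooth such a manifold can be.

We find explicit bandwidths $r_c(d)=r_1>r_2>\dots>r_{d-1}$ at which the answer changes. For $r_q<r<r_{q-1}$, any $q$ output coordinates determine all the others. Outside a set of arbitrarily small mass, they do so through a function of class $C^\beta$, for every $\beta<\lambda_{q+1}/\lambda_q$, where the $\lambda_i$ are explicit Lyapunov exponents. Both numbers are sharp: every submanifold of smaller dimension, and every $q$-dimensional submanifold of class $C^\beta$ with $\beta>\lambda_{q+1}/\lambda_q$, has mass zero.

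We also find the exact smoothness in an explicit range of higher dimensions, where it exceeds the exponent suggested by invariant manifold theory. Although every layer is analytic, no proper $C^\infty$ submanifold carries any mass.

## 1 Introduction

The manifold hypothesis says that high-dimensional data concentrate on or near a submanifold of low dimension [7]. A generative model usually imposes it through a narrow latent layer. We study a model with no bottleneck, in which any such structure must be created by depth.

**The limit as a random measure.** Let $G_1,G_2,\dots:\mathbb R^d\to\mathbb R^d$ be independent maps whose coordinates are independent centred Gaussian processes (GPs) with kernel $\exp(-|z-z'|^2/2r^2)$. Kozdoba and Mannor [14] proved that for
$$r<r_c(d)=\sqrt2\,e^{\psi(d/2)/2},$$
where $\psi$ is the digamma function, the images of finitely many distinct inputs converge in law as depth grows. The limit $\pi_{\bar Z}$ is exchangeable, and it is the law of an i.i.d. sample from a random measure $M$. Their simulations show strings, loops and arcs. Whether $M$ is carried by anything like a manifold was not addressed.

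**Why dimension does not settle the question.** A measure of dimension less than $m$ can give mass zero to every $m$-dimensional $C^1$ manifold. To lie on a manifold, nearby points must line up along common tangent planes at all scales. A GP layer works against this, because it folds space and brings distant points together from arbitrary directions.

**Dimension and smoothness.** We show that typical points escape these folds. Let $\lambda_1>\dots>\lambda_d$ be the Lyapunov exponents of the composition, and let $q$ be the first index with $\lambda_1+\dots+\lambda_q<0$. Then all but an arbitrarily small part of $M$ lies on a single graph over $q$ coordinates. The graph is more than once differentiable, but its smoothness has a finite ceiling. For example, at $d=100$ and $r=0.99\,r_c(d)$, five coordinates determine the other ninety-five, and the ceiling is about $1.50$.

**Summary of contributions.** We prove:

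1. a sharp bandwidth threshold $r_m$ for $M$ to be carried by $m$-dimensional manifolds, for each $m<d$;
2. that the critical smoothness in the minimal dimension $q$ is $\lambda_{q+1}/\lambda_q$;
3. that the critical smoothness in dimension $m\ge q$ is at most $1+(\lambda_m-\lambda_{m+1})/|\lambda_q|$, with equality whenever $\lambda_m-\lambda_{m+1}\le|\lambda_{q+1}|$.

The negative results cover all manifolds at once, including those chosen after seeing the layers.

**Organization.** Section 2 discusses earlier work and Section 3 sets up notation. Section 4 states the results and sketches the arguments. Section 5 evaluates the formulas, and Section 6 lists what remains open. Complete proofs are in Appendix A.

## 2 Previous Work

**Deep Gaussian processes.** The model is due to Damianou and Lawrence [4]. Dunlop et al. [5] proved collapse at large bandwidth, and Perlino et al. [19] give non-collapse criteria for more general architectures. Duvenaud et al. [6] observed that the Jacobian of a deep GP is a product of independent Gaussian matrices, a fact we use. From the dominance of its top singular value, and from simulations, they argued that mass gathers along one-dimensional filaments. We show that in the non-degenerate limit no $C^1$ curve has positive mass, and we identify the manifolds that do. From [14] we use the convergence theorem (their Theorem 4.3).

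**Dimension of random attractors.** In the theory of random dynamical systems, $M$ is a sample measure, or statistical equilibrium [15]. Ledrappier and Young [16] proved the Kaplan–Yorke dimension formula [12] for sample measures of sufficiently random diffeomorphisms. Our layers are not invertible, so we prove the dimension estimates we need. They have the expected form, and our contribution is the manifold structure built on them.

**Almost surely injective projections.** Barański, Gutman and Śpiewak [1] show that a typical projection to $\mathbb R^m$ is injective almost everywhere on a measure of dimension less than $m$. Under stronger dimension assumptions, they obtain pointwise Hölder inverses with exponents below one [2]. Our Lemma A.5 applies this transversality idea at every layer. The dynamics then yields inverses of smoothness greater than one.

**Invariant graphs and inertial manifolds.** The classical theory [8, 11] assumes uniform spectral gaps, and suggests the smoothness $\lambda_{m+1}/\lambda_m$ for a manifold tangent to the first $m$ directions. Kostianko and Zelik [13] gain smoothness by raising the dimension and applying Whitney's extension theorem, an idea we also use.

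The closest non-uniform results concern skew products, where a base for the graph is given in advance. There Stark [20] proved Whitney smoothness on sets of large measure, and Fuhrmann and Wang [9] proved rectifiability for a class of invariant measures. The idea that typical points avoid crossings also appears in work on solenoids [10]. Our system has neither a uniform gap nor a given base. We know of no earlier result that determines the smoothness ceiling over all manifolds of positive mass for a sample measure.

## 3 Notation and preliminaries

We number layers from the output, so $G_j$ maps *level* $j$ to level $j-1$. Put $F_{i,j}=G_{i+1}\circ\dots\circ G_j$, with $F_{j,j}$ the identity, and let $\gamma=\mathcal N(0,I_d)$. Throughout, $r<r_c(d)$. The weak limit
$$M=\lim_{n\to\infty}(F_{0,n})_*\gamma$$
exists almost surely and is the de Finetti measure of $\pi_{\bar Z}$; see Appendix A.1.

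Define
$$\lambda_i=\tfrac12\Big(\log2+\psi\big(\tfrac{d-i+1}{2}\big)\Big)-\log r,\qquad S_m=\sum_{i\le m}\lambda_i,\qquad g_m=\lambda_m-\lambda_{m+1}.$$
By Newman's theorem [17], the $\lambda_i$ are the Lyapunov exponents of products of independent $d\times d$ matrices with i.i.d. $\mathcal N(0,r^{-2})$ entries. Since $\psi$ is increasing and concave, the gaps $g_m$ are positive and increase with $m$. We have $S_m=m\log(r_m/r)$, where
$$r_m=\sqrt2\,\exp\Big(\frac1{2m}\sum_{i=1}^m\psi\big(\tfrac{d-i+1}2\big)\Big).$$
These numbers decrease strictly, and $r_1=r_c(d)$.

For non-integer $\beta>1$, a function is $C^\beta$ if its derivatives up to order $\lfloor\beta\rfloor$ are bounded and those of top order are $(\beta-\lfloor\beta\rfloor)$-Hölder. Our inequalities for $\beta$ are strict, so the convention at integers does not matter. A $C^\beta$ submanifold is locally the graph of such a function in some orthonormal coordinates. We impose no global bound on its volume or curvature.

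We write $P_m$ for the first $m$ coordinates of a vector, $Q_m$ for the remaining ones, and $|W|$ for the Lebesgue measure of a set $W$.

## 4 Results

**Theorem 4.1 (A sharp threshold in each dimension).** *Let $r<r_c(d)$ and $1\le m<d$. Almost surely:*

*(i) If $r<r_m$, every Borel set of Hausdorff dimension at most $m$ is $M$-null.*

*(ii) If $r>r_m$, then $M$ is carried by countably many graphs of $C^1$ maps $\mathbb R^m\to\mathbb R^{d-m}$.*

For the next results, assume $r_{d-1}<r<r_c(d)$ and set
$$q=\min\{m:r>r_m\},\qquad \mu=-\lambda_q,\qquad \alpha_m=g_m/\mu .$$
Then $2\le q<d$ and $S_q<0\le S_{q-1}$, so $\mu>0$.

**Theorem 4.2 (Smooth graphs carry almost all the mass).** *Let $q\le m<d$ and*
$$1<\beta<1+\min\{\alpha_m,\ 1+\alpha_q\}.$$
*Almost surely, for every $\eta>0$ there is $f\in C^\beta(\mathbb R^m,\mathbb R^{d-m})$ with*
$$M\{z:Q_mz=f(P_mz)\}>1-\eta .$$

The law of $M$ is invariant under orthogonal maps, so any $m$ coordinates can replace the first $m$.

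**Theorem 4.3 (Smoother manifolds carry none).** *Assume also $r\ne r_{q-1}$, and let $q\le m<d$. Almost surely, every $m$-dimensional $C^\beta$ submanifold with $\beta>1+\alpha_m$ is $M$-null.*

**Sketch: from distance to depth.** The last $n$ layers turn a small ball into a bent box whose sides are scaled by $e^{n\lambda_1},\dots,e^{n\lambda_d}$. Suppose that two points first come together fewer than $n$ layers from the output, yet end much closer than $e^{-\mu n}$. One of them must then have landed very near a surface of codimension $q$ through the other. Typical points form a set of dimension less than $q$, and a Gaussian layer makes such a set miss the surface. Conversely, when $S_{q-1}>0$, few pairs stay together for much longer than necessary. Thus output distance $\epsilon=e^{-\mu n}$ corresponds to about $n$ layers of shared history.

**Sketch: existence.** During $n$ shared layers, the leading $m$-planes at the two points align at rate $e^{-ng_m}=\epsilon^{\alpha_m}$, apart from their smooth variation. We build an approximating graph around each typical point at each scale. The layers are entire, so these graphs are holomorphic, and Cauchy's estimates turn their closeness into closeness of derivatives. Whitney's theorem then joins them into one graph.

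**Sketch: non-existence.** A manifold of positive mass must be tangent to the first $q$ Lyapunov directions. Suppose it is tangent to the first $p$ but not to the next. Its Taylor expansion then predicts one component of the leading $p$-planes at nearby points, with error $\epsilon^{\beta-1}$. These planes retain Gaussian noise of size $\epsilon^{\alpha_p}$ from the layer where the points came together. A polynomial of fixed degree cannot fit this noise at many points. The manifold is therefore tangent to one direction after another, until its dimension is exceeded.

**Corollary 4.4 (Exact smoothness).** *Let $r_q<r<r_{q-1}$ with $q<d$. For $q\le m<d$, let $\beta_m$ be the supremum of those $\beta$ for which some $m$-dimensional $C^\beta$ submanifold has positive mass. Almost surely,*
$$\beta_q=\frac{\lambda_{q+1}}{\lambda_q},\qquad\text{and}\qquad \beta_m=1+\frac{\lambda_m-\lambda_{m+1}}{|\lambda_q|}\quad\text{whenever }\ \lambda_m-\lambda_{m+1}\le|\lambda_{q+1}|.$$
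*Every $C^\infty$ submanifold of dimension less than $d$ is $M$-null.*

**Remark 4.5.** The classical ratio is $\lambda_{m+1}/\lambda_m=1+g_m/|\lambda_m|$. For $m>q$, the value in Corollary 4.4 is strictly larger. Distances between typical points are governed by $\lambda_q$, whatever the dimension of the manifold fitted through them.

**Corollary 4.6 (The near-critical window).** *Let $r=(1-c/d)\,r_c(d)$, where $c>0$ is fixed and $4c$ is not an integer. Then $q=\lfloor4c\rfloor+2$ for all large $d$, and*
$$\beta_q\longrightarrow1+\frac1{q-1-2c}\qquad(d\to\infty).$$

In the window $1-r/r_c\asymp1/d$, where [14] saw structure in simulations, the prior therefore generates manifolds of bounded dimension.

## 5 Numerical values

We evaluate the formulas at the three bandwidths used in [14] to display samples at $d=100$. No new simulation is involved.

| $r/r_c(100)$ | Minimal dimension $q$ | Critical smoothness $\beta_q$ |
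|---|---|---|
| $0.995$ | $3$ | $\approx 2.00$ |
| $0.99$ | $5$ | $\approx 1.50$ |
| $0.90$ | $38$ | $\approx 1.06$ |

The first two rows are the cases in which their plots show structure. Extra dimensions buy smoothness: at $r=0.99\,r_c(100)$ we get $\beta_{60}\approx2.20$, whereas $\lambda_{61}/\lambda_{60}\approx1.03$.

## 6 Conclusions and Future Work

For $r_{d-1}<r<r_c(d)$, depth alone produces a manifold structure, and the bandwidth fixes both its dimension and its finite smoothness.

Three boundary cases remain undecided: Theorem 4.1 at $r=r_m$, Theorem 4.3 at $r=r_{q-1}$, and smoothness exactly $\beta_m$. When $\alpha_m>1+\alpha_q$, we prove only that $2+\alpha_q\le\beta_m\le1+\alpha_m$. Our graphs also omit a set of small mass, and we do not determine when a single manifold contains the whole support of $M$.

## References

[1] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity* 33, 2020.

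[2] K. Barański, Y. Gutman, A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.

[3] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[4] A. Damianou, N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

[5] M. Dunlop, M. Girolami, A. Stuart, A. Teckentrup. How deep are deep Gaussian processes? *JMLR* 19, 2018.

[6] D. Duvenaud, O. Rippel, R. Adams, Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.

[7] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.

[8] C. Foias, G. Sell, R. Temam. Inertial manifolds for nonlinear evolutionary equations. *J. Differential Equations* 73, 1988.

[9] G. Fuhrmann, J. Wang. Rectifiability of a class of invariant measures with one non-vanishing Lyapunov exponent. arXiv:1606.04787.

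[10] B. Hasselblatt, J. Schmeling. Dimension product structure of hyperbolic sets. In *Modern Dynamical Systems and Applications*, 2004.

[11] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[12] J. Kaplan, J. Yorke. Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* 730, 1979.

[13] A. Kostianko, S. Zelik. Smooth extensions for inertial manifolds of semilinear parabolic equations. arXiv:2102.03473.

[14] M. Kozdoba, S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.

[15] Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

[16] F. Ledrappier, L.-S. Young. Dimension formula for random transformations. *Comm. Math. Phys.* 117, 1988.

[17] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

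[18] V. Oseledets. A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.* 19, 1968.

[19] F. Perlino, O. Hamelijnck, A. Johansen, T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645.

[20] J. Stark. Regularity of invariant graphs for forced systems. *Ergodic Theory Dynam. Systems* 19, 1999.

[21] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

## Appendix A. Proofs

We use two classical facts from analysis.

- **Whitney extension** [21, Ch. VI, Theorem 4]. Let $K\subset\mathbb R^m$ be compact and $\beta>1$ a non-integer. Let $\Pi^a$, $a\in K$, be polynomials of degree at most $\lfloor\beta\rfloor$ with uniformly bounded coefficients. Suppose $|D^l(\Pi^a-\Pi^{a'})(a')|\le C|a-a'|^{\beta-l}$ for $0\le l<\beta$ and $a,a'\in K$. Then some $f\in C^\beta$ has Taylor polynomial $\Pi^a$ at every $a\in K$.
- **Remez inequality** [3]. If $\Phi\neq0$ is a real polynomial of degree $p$ and $\Omega\subset\mathbb R^l$ is a convex body, then the subset of $\Omega$ where $|\Phi|\le t\sup_\Omega|\Phi|$ has volume at most $4l\,t^{1/p}|\Omega|$.

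### A.1 Layers and paths

Each coordinate of a layer can be written as $\sum_\nu\xi_\nu\phi_\nu$, with i.i.d. standard Gaussian $\xi_\nu$ and
$$\phi_\nu(z)=e^{-z\cdot z/2r^2}\frac{z^\nu}{r^{|\nu|}\sqrt{\nu!}},\qquad \nu\in\mathbb N_0^d .$$
So a layer extends to an entire map, and its $C^2$ norm on the complex unit ball has finite mean.

**Lemma A.1.** *Let $z_0,\dots,z_k\in\mathbb R^d$ be pairwise at least $\sigma\le1$ apart. Given $G(z_0)$, every orthogonal projection of the vector $(G(z_a),DG(z_a))_{a=1}^k$ has density at most $C\sigma^{-L_k}$. Here $L_k=(2k+1)kd(d+1)$ and $C=C(k,d,r)$.*

*Proof.* Consider the functional $\mathcal Lf=\sum_{a=0}^kc_a\cdot(f(z_a),\nabla f(z_a))$. On one coordinate of $G$, its variance is $\sum_\nu(\mathcal L\phi_\nu)^2$. To bound this below, relabel and translate so that $c_0\ne0$ has the largest norm and $z_0=0$. Take
$$f(z)=e^{-z\cdot z/2r^2}\,\omega(z)\prod_{a\ge1}\big(1-z\cdot z_a/|z_a|^2\big)^2,$$
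with $\omega$ affine and chosen so that $(f(0),\nabla f(0))=c_0/|c_0|$. Then $\mathcal Lf=|c_0|$. Also, $f$ is a combination of boundedly many $\phi_\nu$ with coefficients $O(\sigma^{-2k-1})$. By Cauchy–Schwarz, the variance is at least $c\sigma^{4k+2}|c_0|^2$.

Hence the joint covariance of all the values and derivatives is at least $c'\sigma^{4k+2}I$. Conditional covariances and orthogonal projections inherit this bound. The dimension is at most $kd(d+1)$, which gives the density bound. ∎

**The limit measure.** Since $\mathbb E\,G_*\gamma=\gamma$, the integrals $\int f\circ F_{j,n}\,d\gamma$ form a bounded martingale in $n$ for each $f\in C_c(\mathbb R^d)$. So $(F_{j,n})_*\gamma$ almost surely has a vague limit $M_j$, with mean $\gamma$. It follows that $M_j$ is a probability measure and the convergence is weak. The measure $M_j$ depends only on $(G_i)_{i>j}$, and $(G_j)_*M_j=M_{j-1}$.

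Put $M=M_0$. Applying [14, Theorem 4.3] to i.i.d. Gaussian inputs shows that $\mathbb EM^{\otimes k}$ is the $k$-point law $\pi_{\bar Z}$. In particular, $\mathbb EM^{\otimes2}$ gives no mass to the diagonal.

**Paths.** A *path* is a sequence $x=(x_j)_{j\ge0}$ with $x_{j-1}=G_j(x_j)$. By Kolmogorov's theorem, there is a unique probability measure $\widehat M$ on paths with marginals $M_j$. In probability statements, paths are drawn independently from $\widehat M$ given the layers.

The law of $(x_i)_{i\ge j}$ under $\widehat M$ depends only on $(G_i)_{i>j}$. Therefore:

> **(I)** The paths at levels $\ge j$, together with $(G_i)_{i>j}$, are independent of $G_1,\dots,G_j$.

We may thus apply Lemma A.1 to $G_j$, with $z_0=x_j$, after conditioning on the paths at levels $\ge j$, on all other layers, and on $x_{j-1}$.

By (I) and stationarity, the maps $G_j(x_j+\cdot)$ are i.i.d. copies of a layer. Also $x_j\sim\gamma$. By Borel–Cantelli, almost surely $|x_j|=O(\log j)$, and the $C^2$ norm of $G_j$ on the complex unit ball around $x_j$ is $O(j)$.

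**Conventions.** A statement about $x$ and an integer $n$ holds *eventually* if, almost surely, it holds for $\widehat M$-a.e. $x$ and all $n\ge n_0(x)$. Each argument below, including the proofs it invokes, uses finitely many such statements.

A *regular set* is a compact set of paths on which these statements hold from a common $n_0$, and on which all $O(\cdot)$ and $o(\cdot)$ bounds are uniform. By Egorov's theorem and inner regularity, there are regular sets of mass arbitrarily close to one. Constants in pathwise estimates may depend on the regular set.

### A.2 Charts along a path

The matrices $A_j=DG_j(x_j)$ are independent, with i.i.d. $\mathcal N(0,r^{-2})$ entries. Oseledets' theorem [18], applied to their inverses, shows that
$$E_m(x)=\Big\{v:\limsup_j\tfrac1j\log|(A_1\cdots A_j)^{-1}v|\le-\lambda_m\Big\}$$
has dimension $m$. The law of this flag is rotation invariant. So almost surely there is a unit lower triangular matrix $V_0$ whose first $m$ columns span $E_m(x)$, for every $m$. By triangularity, $P_mV_0v$ and $P_mv$ determine each other linearly.

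Put $\Lambda=\operatorname{diag}(e^{\lambda_i})$ and $V_j=(A_1\cdots A_j)^{-1}V_0\Lambda^j$. The columns and the determinant of $V_j$ have size $e^{o(j)}$, so $\|V_j^{\pm1}\|\le e^{o(j)}$. In the *chart* $z=x_j+V_jv$, the layer $G_j$ becomes
$$v\mapsto\Lambda v+R_j(v),\qquad R_j(0)=0,\quad DR_j(0)=0,$$
and $\|D^2R_j(v)\|\le e^{o(j)}$ for complex $v$ with $|V_jv|\le1$.

For a small parameter $\kappa>0$ and a large integer $n$, set
$$\delta_j=e^{-\kappa(n+j)},\qquad U_j=\{v\in\mathbb C^d:|v|\le\delta_j^{1/2}\}.$$
Eventually the following hold for all $j$:

- $V_jU_j$ contains the ball of radius $2\delta_j$ and lies in the unit ball;
- $\|DR_j\|\le\theta_j:=\delta_j^{1/3}$ on $U_j$.

Redefine $R_j$ outside $U_j$ by composing it with the nearest-point projection onto $U_j$. It is then globally $\theta_j$-Lipschitz, and $\sum_j\theta_j\to0$ as $n\to\infty$.

An *orbit* is a sequence $v_0,\dots,v_N$ with $v_{j-1}=\Lambda v_j+R_j(v_j)$. If $v_j\in U_j$ for all $j$, it represents a trajectory of the actual layers.

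**Lemma A.2.** *For large $n$, all $N\ge 0$ and $1\le m\le d$:*

*(a) There is exactly one orbit with prescribed $P_mv_0$ and $Q_mv_N$. It is real for real data.*

*(b) Let $v$ be an orbit, and let $v'_{j-1}=\Lambda v_j'+R_j(v_j')+\varphi_j$. For $\tau=\lambda_m$, and also for $\tau=\lambda_{m+1}$ if $m<d$,*
$$\max_je^{j\tau}|v_j-v_j'|\le C\Big(|P_m(v_0-v_0')|+e^{N\tau}|Q_m(v_N-v_N')|+\sum_je^{j\tau}|\varphi_j|\Big).$$

*(c) Along orbits with $v_j\in U_j$, the derivative $J=\partial v_0/\partial v_N$ of the actual layers satisfies $e^{-NS_m}\|\wedge^mJ-\wedge^m\Lambda^N\|\to0$ uniformly as $n\to\infty$.*

*The same holds on any block of consecutive levels. Parts (a) and (b) also hold for the recursion linearised along an orbit with $v_j\in U_j$.*

*Proof.* We use the Lyapunov–Perron method. The recursion is equivalent to
$$P_mv_j=P_m\Big(\Lambda^{-j}v_0-\sum_{1\le i\le j}\Lambda^{i-1-j}R_i(v_i)\Big),\qquad Q_mv_j=Q_m\Big(\Lambda^{N-j}v_N+\sum_{j<i\le N}\Lambda^{i-1-j}R_i(v_i)\Big).$$
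Each power $\Lambda^l$ here has norm at most $e^{l\tau}$ on the block where it is used. For fixed boundary data, the right-hand side therefore has Lipschitz constant at most $e^{-\tau}\sum\theta_i\le\frac12$ in the norm $\max_je^{j\tau}|v_j|$. This gives (a). Subtracting the equations for $v$ and $v'$ gives (b). These estimates use only the Lipschitz bounds on the $R_i$, so they cover the linearised recursion.

For (c), the factor $e^{-S_m}\wedge^m(\Lambda+DR_j)$ is within $C\theta_j$ of $e^{-S_m}\wedge^m\Lambda$, which has norm one. So the two products differ by at most $\prod_j(1+C\theta_j)-1$. ∎

Define the *tube*
$$T_N(\epsilon)=\big\{z\in\mathbb R^d:\ |F_{j,N}(z)-x_j|\le\delta_j\ \text{ for }0\le j\le N,\quad|F_{0,N}(z)-x_0|\le\epsilon\big\}.$$
Unlike the charts, the tube is determined by $x_N$ and $G_1,\dots,G_N$.

By (a) and (c), the map $v_N\mapsto(P_mv_0,Q_mv_N)$ is injective, with Jacobian $(1+o(1))e^{NS_m}$ on orbits that stay in the $U_j$. On the tube, $|P_mv_0|\le C\epsilon$ and $|Q_mv_N|\le1$. Hence
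$$|T_N(\epsilon)|\le e^{o(n+N)}\,\epsilon^m e^{-NS_m}\qquad(1\le m\le d).\tag{1}$$

### A.3 From volume to mass

Almost every path $y$ *exits*, meaning that $|y_j-x_j|>\delta_j$ for some $j$. Indeed, $|y_j-x_j|$ is almost surely positive, its law does not depend on $j$, and $\delta_j\to0$.

**Lemma A.3.** *For each $n$ and $N$, let $W_N\subset\mathbb R^d$ be determined by $x_N,G_1,\dots,G_N$. Suppose that eventually $|W_N|\le b_{n,N}$ for all $N$, where $b_{n,N}>0$ is deterministic. Then eventually, for all $N$,*
$$\widehat M\{y:y_N\in W_N,\ |y_{N+1}-x_{N+1}|>\delta_{N+1}\}\le e^{(L_1+1)\kappa(n+N)}\,b_{n,N}.$$

*Proof.* Replace $W_N$ by the empty set when its volume exceeds $b_{n,N}$. By (I) and Lemma A.1, the left side then has mean at most $C\delta_{N+1}^{-L_1}b_{n,N}$. By Markov's inequality, the bound fails with probability $O(e^{-\kappa(n+N)})$. This is summable over $n$ and $N$. ∎

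**Proof of Theorem 4.1(i).** Since $S_m>0$, we can choose $t\in(0,1)$ with $S_m+t\lambda_{m+1}>0$. A weighted geometric mean of (1) for $m$ and $m+1$ gives
$$|T_N(e^{-n})|\le e^{o(n+N)}e^{-(m+t)n}e^{-N(S_m+t\lambda_{m+1})}.$$
If $|y_0-x_0|\le e^{-n}$ and $y$ first exits at level $N+1$, then $y_N\in T_N(e^{-n})$. Apply Lemma A.3 with $\kappa$ small and sum over $N$. Eventually
$$M(B(x_0,e^{-n}))\le e^{-(m+t/2)n}.$$
The mass distribution principle finishes the proof. ∎

### A.4 The depth at which two paths separate

From now on $q$ and $\mu$ are as in Section 4. Let $s_*=q+S_q/\mu<q$ be the Kaplan–Yorke number, so that
$$\mu s_*=q\mu+S_q=(q-1)\mu+S_{q-1}.\tag{2}$$

**Lemma A.4.** *Fix $s>s_*$ and $t>0$, and let $\rho=e^{-tn}$. There are sets $\mathcal Z_j\subset\mathbb R^d$ of at most $C\rho^{-s}$ points, determined by $n$ and $(G_i)_{i>j}$, such that eventually $\operatorname{dist}(x_j,\mathcal Z_j)\le\rho$ for all $j\le n$. Here $C=C(d)$.*

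*Proof.* Let $N=\lceil tn/\mu\rceil$ and $\nu_j=(F_{j,j+N})_*\gamma$. Let $\mathcal Z_j$ consist of the points $z\in d^{-1/2}\rho\,\mathbb Z^d$ with $\nu_j(B(z,2\rho))\ge\rho^s$. These balls have bounded overlap, which bounds the number of points. It remains to show that eventually $\nu_j(B(x_j,\rho))\ge\rho^s$ for all $j\le n$.

Put $\bar\delta=\delta_{n+N}$. Consider the real orbits on levels $j,\dots,j+N$ with
$$|P_qv_j|\le\bar\delta e^{-\mu N},\qquad|Q_qv_{j+N}|\le\bar\delta .$$
Compare them with the zero orbit by Lemma A.2(b), with $\tau=\lambda_q$. This gives $|v_{j+i}|\le C\bar\delta e^{-\mu(N-i)}$. So they are actual trajectories, and they end in $B(x_j,\rho)$.

By Lemma A.2(a), (c) and equation (2), their starting points fill a volume of at least
$$e^{-o(n)}\bar\delta^{\,d}e^{-\mu s_*N}=e^{-o(n)}\bar\delta^{\,d}\rho^{s_*}.$$
These points lie within $O(\log n)$ of the origin, where $\gamma$ has density $e^{-o(n)}$. The statement does not involve $\kappa$, so we may take $\kappa$ small enough that the resulting mass exceeds $\rho^s$. ∎

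**Lemma A.5 (Close outputs have close pasts).** *Fix $\zeta>0$ and let $\epsilon_n=e^{-(\mu+\zeta)n}$. For every sufficiently small $\kappa$, the following hold for $x,y$ in a regular set.*

*(a) For large $n$, if $|x_0-y_0|\le\epsilon_n$, then $|x_j-y_j|\le\delta_j$ for all $j\le n$.*

*(b) If $P_qx_0=P_qy_0$, then $x_0=y_0$.*

*Proof.* Use Lemma A.4 with $\rho=e^{-\zeta n}$ and $s\in(s_*,q)$, and take $\kappa<\zeta/3$.

(a) For $N<n$, let $T_N^+$ be the $n^2\rho$-neighbourhood of $T_N(\epsilon_n)$. By Lemma A.2(b), with index $q$ and $\tau=\lambda_q$, any two points of the tube satisfy
$$|v_N-v_N'|\le C\big(\rho+|Q_q(v_N-v_N')|\big).$$
So the tube is covered by $C\rho^{-(d-q)}$ balls of radius $e^{o(n)}\rho$. Eventually, therefore, $|T_N^+|\le e^{\kappa n}\rho^q$ for all $N<n$.

Consider the event that, for some $N<n$ and some $z\in\mathcal Z_{N+1}$,
$$|T_N^+|\le e^{\kappa n}\rho^q,\qquad|z-x_{N+1}|\ge e^{-3\kappa n},\qquad G_{N+1}(z)\in T_N^+.\tag{3}$$
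By (I) and Lemma A.1, its probability is at most $Cn\,e^{(3L_1+1)\kappa n}\rho^{q-s}$. This is summable for small $\kappa$, so eventually (3) does not occur.

Now suppose that $|x_0-y_0|\le\epsilon_n$ and that $y$ first exits at a level $N+1\le n$. Then $y_N\in T_N(\epsilon_n)$. Choose $z\in\mathcal Z_{N+1}$ within $\rho$ of $y_{N+1}$. We have $|z-x_{N+1}|\ge e^{-2\kappa n}-\rho$ and $|G_{N+1}(z)-y_N|\le Cn\rho$. For large $n$ this gives (3), a contradiction.

(b) Suppose that $P_qx_0=P_qy_0$ but $x_0\ne y_0$. Then $x_1\ne y_1$. For all large $n$, a point $z\in\mathcal Z_1$ nearest to $y_1$ satisfies
$$|z-x_1|\ge e^{-3\kappa n},\qquad|P_q(G_1(z)-x_0)|\le n^2\rho .$$
The probability that $\mathcal Z_1$ contains such a point is at most $Cn^{2q}e^{3L_1\kappa n}\rho^{q-s}$. This is also summable, so eventually there is no such point. ∎

**Lemma A.6 (Pasts are rarely much closer).** *Assume $S_{q-1}>0$, put $\vartheta=S_{q-1}/(2\mu)\in(0,\frac12)$, and fix $b>0$. For every sufficiently small $\kappa$, eventually the paths $y$ with*
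$$|y_0-x_0|\le e^{-\mu n},\qquad|y_j-x_j|\le\delta_j\ \ (j\le n),\qquad|y_n-x_n|\le e^{-bn}$$
*have total mass at most $e^{-(\mu s_*+\vartheta b/2)n}$.*

*Proof.* Put $\epsilon=e^{-\mu n}$. Almost every such path first exits at a level $N+1$ with $N\ge n$. Then $y_N$ lies in
$$W_N=\{z\in T_N(\epsilon):|F_{n,N}(z)-x_n|\le e^{-bn}\}.$$

Apply Lemma A.2(b) on levels $0,\dots,n$, with index $q-1$ and $\tau=\lambda_q$. Two points of $W_N$ with the same $P_{q-1}v_0$ satisfy $|v_0-v'_0|\le e^{o(n)}\epsilon e^{-bn}$. By Fubini, the possible values of $P_qv_0$ have $q$-dimensional volume at most $e^{o(n)}\epsilon^qe^{-bn}$.

The change of variables used for (1), together with (2), now gives the first bound below. The second is (1) with $m=q-1$:
$$|W_N|\le e^{o(n+N)}e^{-\mu s_*n}\min\big\{e^{-bn-(N-n)S_q},\ e^{-(N-n)S_{q-1}}\big\}.$$
Taking the geometric mean with weights $\vartheta$ and $1-\vartheta$ bounds the minimum by $e^{-\vartheta bn-(N-n)S_{q-1}/2}$. Apply Lemma A.3 and sum over $N\ge n$. ∎

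### A.5 Proof of Theorems 4.2 and 4.1(ii)

We may assume that $\beta$ is not an integer. Put $\Gamma=\mu+\min\{g_m,|\lambda_{q+1}|\}$. Since $|\lambda_{q+1}|=\mu+g_q$, the hypothesis says that $\mu\beta<\Gamma$. Choose $\zeta>0$ with $(\mu+\zeta)\beta<\Gamma$. Take $\epsilon_n$ and $\kappa<\zeta/3$ as in Lemma A.5, and work on a regular set of mass greater than $1-\eta$. Write $\mathbb B^x(t)$ for the ball of radius $t$ about $P_mx_0$ in $\mathbb C^m$.

*Step 1: approximating graphs.* Let $a\in\mathbb B^x(3\epsilon_n)$, and let $u\in\mathbb C^m$ be its chart coordinate at level $0$. This is well defined because $V_0$ is triangular. Let $v$ be the orbit on levels $0,\dots,n$ with
$$P_qv_0=P_qu,\qquad Q_qv_n=0.$$
Let $\dot v$ solve the linearised recursion $\dot v_{j-1}=(\Lambda+DR_j(v_j))\dot v_j$ with
$$P_m\dot v_0=u-P_mv_0,\qquad Q_m\dot v_n=0 .$$
Lemma A.2(b) gives $|v_j|\le C\epsilon_ne^{\mu j}$, so $v_j$ is interior to $U_j$. It also gives $|\dot v_j|\le C\epsilon_ne^{-j\lambda_m}$.

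Put $z_j=x_j+V_jv_j$ and $\dot z_j=V_j\dot v_j$, and define $f_n^x$ by
$$(a,f_n^x(a))=z_0+\dot z_0 .$$
Its graph is the image of a $q$-dimensional disc, with an affine $(m-q)$-plane attached at each point.

The orbit $v$ depends holomorphically on $a$, by Lemma A.2 and the inverse function theorem. So does $\dot v$, which solves a non-singular linear system with holomorphic coefficients. Thus $f_n^x$ is holomorphic and real at real points. It satisfies $f_n^x(P_mx_0)=Q_mx_0$ and $|f_n^x-Q_mx_0|\le C\epsilon_n$.

*Step 2: a comparison estimate.* Consider a complex trajectory $z'_0,\dots,z_n'$ of the layers, with tangent vectors satisfying $\dot z'_{j-1}=DG_j(z'_j)\dot z'_j$. Call this pair *$(x,n)$-admissible* if
$$|z'_j-x_j|\le2\delta_j,\qquad|\dot z'_j|\le e^{-\mu n-j\lambda_m}\quad(j\le n),\qquad P_q\dot z'_0=0 .$$
For large $n$, the pairs of Step 1 satisfy these conditions, even with $\delta_j$ in place of $2\delta_j$.

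We claim that if the pair is admissible and $a=P_m(z_0'+\dot z_0')\in\mathbb B^x(3\epsilon_n)$, then
$$|Q_m(z_0'+\dot z_0')-f_n^x(a)|\le\epsilon_n^\beta .\tag{4}$$

Write $(v',\dot v')$ for the pair in the charts of $x$, and let $(v,\dot v)$ be the pair defining $f_n^x(a)$. Then $P_qv_0'=P_qv_0$. Lemma A.2(b), with index $q$ and $\tau=\lambda_{q+1}$, gives
$$|v_j'-v_j|\le Ce^{(n-j)\lambda_{q+1}}\le Ce^{-\mu n-j\lambda_m}.$$
By Taylor's formula, $w=v'-v+\dot v'$ satisfies the recursion linearised along $v$, with errors
$$|\varphi_j|\le e^{o(n)}|v_j'-v_j|\big(|v_j'-v_j|+|\dot v_j'|\big)\le e^{o(n)}e^{(n-j)\lambda_{q+1}}e^{-\mu n-j\lambda_m}.$$
Also $P_mw_0=P_m\dot v_0$ and $|w_n|\le e^{o(n)}e^{-\mu n-n\lambda_m}$. Lemma A.2(b), with index $m$ and $\tau=\lambda_{m+1}$, now gives
$$|w_0-\dot v_0|\le e^{-\mu n+o(n)}\sum_{j=0}^ne^{-jg_m-(n-j)|\lambda_{q+1}|}\le e^{-\Gamma n+o(n)}.$$
This proves (4) for large $n$.

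The pairs defining $f_{n+1}^x$, truncated at level $n$, are $(x,n)$-admissible. By Lemma A.5(a), so are the pairs defining $f_n^y$ whenever $|x_0-y_0|\le\epsilon_n$. Hence, for $n\ge n_0$,
$$|f_{n+1}^x-f_n^x|\le\epsilon_n^\beta\quad\text{on }\mathbb B^x(3\epsilon_{n+1}),\tag{5}$$
$$|f_n^x-f_n^y|\le\epsilon_n^\beta\quad\text{on }\mathbb B^y(2\epsilon_n),\quad\text{if }|x_0-y_0|\le\epsilon_n.\tag{6}$$

*Step 3: limiting Taylor polynomials.* Let $\ell=\lfloor\beta\rfloor$. By (5) and Cauchy's estimates, the derivatives of order $l$ of $f_{i+1}^x-f_i^x$ are $O(\epsilon_i^{\beta-l})$ on $\mathbb B^x(2\epsilon_{i+1})$. So the degree-$\ell$ Taylor polynomials of $f_n^x$ at $P_mx_0$ converge to a polynomial $\Pi^x$, with uniformly bounded coefficients. On $\mathbb B^x(2\epsilon_n)$,
$$|f_n^x-\Pi^x|\le C\epsilon_n^{\ell+1}\Big(1+\sum_{n_0\le i<n}\epsilon_i^{\beta-\ell-1}\Big)+C\sum_{l\le\ell}\epsilon_n^l\sum_{i\ge n}\epsilon_i^{\beta-l}\le C\epsilon_n^\beta .$$

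Together with (6), this gives $|\Pi^x-\Pi^y|\le C\epsilon_n^\beta$ on $\mathbb B^y(\epsilon_n)$ whenever $|x_0-y_0|\le\epsilon_n$. In particular, $\Pi^x$ depends only on $x_0$. If $0<|x_0-y_0|\le\epsilon_{n_0}$, take the largest such $n$ and apply Cauchy's estimates again:
$$|D^l(\Pi^x-\Pi^y)(P_my_0)|\le C|x_0-y_0|^{\beta-l}\qquad(0\le l\le\ell).\tag{7}$$
Let $K$ be the compact set of outputs $x_0$ of paths in the regular set. By boundedness, (7) holds for all pairs in $K$, with a larger $C$.

*Step 4: extension.* Since $\Pi^x(P_mx_0)=Q_mx_0$, the case $l=0$ of (7) gives
$$|Q_m(x_0-y_0)|\le C|P_m(x_0-y_0)|+C|x_0-y_0|^\beta .$$
As $\beta>1$, it follows that $|x_0-y_0|\le C|P_m(x_0-y_0)|$ for sufficiently close pairs in $K$. By Lemma A.5(b), $P_m$ is injective on $K$. Compactness then extends this inequality to all pairs.

So (7) is Whitney's condition on $P_mK$. The extension $f\in C^\beta$ has a graph containing $K$, and $M(K)>1-\eta$. This proves Theorem 4.2. Letting $\eta\to0$ along a sequence proves Theorem 4.1(ii). ∎

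When $m=q$, the tangent plane of this graph at $x_0$ is $E_q(x)$. Indeed, this holds for every $f_n^x$, because $DR_j(0)=0$.

### A.6 Proof of Theorem 4.3

Here $S_{q-1}>0$. It suffices to treat one rational non-integer $\beta>1+\alpha_m$. All parameters below depend only on $d,r,m,\beta$ and the induction index, so the exceptional set of layers does not depend on the manifold.

Let $\Sigma$ be an $m$-dimensional $C^\beta$ submanifold. We prove by induction on $p=q,\dots,m+1$ that
$$E_p(y)\subset T_{y_0}\Sigma\qquad\text{for }\widehat M\text{-a.e. }y\text{ with }y_0\in\Sigma.\tag{$8_p$}$$
Since $\dim E_{m+1}=m+1$, the last of these statements forces $M(\Sigma)=0$.

*Step 1: the case $p=q$.* Let $\Sigma'$ be a $q$-dimensional graph from Appendix A.5. Consider a point of $\Sigma\cap\Sigma'$ where $T\Sigma'\not\subset T\Sigma$. There, some local defining function of $\Sigma$ has non-zero derivative along $\Sigma'$. Near that point, $\Sigma\cap\Sigma'$ therefore lies in a $(q-1)$-dimensional $C^1$ manifold.

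Countably many such manifolds cover these points, so they form a null set by Theorem 4.1(i). Since $T_{y_0}\Sigma'=E_q(y)$ on a set of paths of mass greater than $1-\eta$, letting $\eta\to0$ gives $(8_q)$.

*Step 2: setting up the induction.* Fix $q\le p\le m$. Since $g_p\le g_m$,
$$\Delta:=\frac{(\beta-1)\mu-g_p}{2p}>0 .$$
Put $\epsilon=e^{-\mu n}$, $N=n-1$ and $F=F_{0,N}$.

Let $\mathcal H_n$ be the set of polynomial maps $H:\mathbb R^d\to(\mathbb R^d)^*$ of degree less than $\beta-1$, with coefficients in $\epsilon^{\beta-1}\mathbb Z\cap[-n,n]$. It has at most $e^{Ln}$ elements, for some $L=L(d,r,\beta)$. For $H\in\mathcal H_n$, let $W_H$ be the set of pairs $(z,Y)\in T_N(\epsilon)\times\mathbb R^{d\times p}$ such that $\|Y\|\le n^2$ and
$$\big|H(F(z)-x_0)\,v\big|\le n\epsilon^{\beta-1}|v|\qquad\text{for all }v\in\operatorname{Im}\big(DF(z)Y\big).$$
This set is determined by $x_N$ and $G_1,\dots,G_N$. Call $H$ *restrictive* if $|W_H|\le e^{-(\mu s_*+\Delta)n}$.

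Choose the remaining parameters in this order:

1. an integer $k$ with $k\Delta\ge L+4$;
2. $b=1/L_k$ and $c=\min\{1/k,\ \vartheta b/3\}$;
3. $\zeta>0$ and $s>s_*$ with $(\mu+2\zeta)s<\mu s_*+c$;
4. $\kappa$ small enough for Lemmas A.5 and A.6.

*Step 3: transversal polynomials are restrictive.* Let $\mathbf e_i$ be the standard basis, and let $x$ lie in a regular set. Suppose $H_n\in\mathcal H_n$ converge to a polynomial $H$ with $H(0)V_0\mathbf e_{p+1}\ne0$. We show that $H_n$ is restrictive for large $n$.

Fix $z\in T_N(\epsilon)$; the following estimates are uniform in $z$. Put $\xi=H_n(F(z)-x_0)$, so that $\xi\to H(0)$, and put $J=V_0^{-1}DF(z)V_N$.

By Lemma A.2(c), for every $i$ the matrix $e^{-NS_i}\wedge^iJ$ tends to the orthogonal projection onto $\mathbf e_1\wedge\dots\wedge\mathbf e_i$. So the singular values of $J$ are $(1+o(1))e^{N\lambda_i}$, and its left singular vectors tend to the $\mathbf e_i$ up to sign. Let $\mathbf w_i$ be its right singular vectors.

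Let $\Phi(Y)$ be the contraction of $\xi$ with the wedge product of the columns of $DF(z)Y$. This is a vector-valued homogeneous polynomial of degree $p$ in $Y$. Its norm is the $p$-volume spanned by those columns, multiplied by the norm of $\xi$ on their span. Hence
$$|\Phi(Y)|\le e^{NS_p+o(n)}\epsilon^{\beta-1}\qquad\text{if }(z,Y)\in W_{H_n}.$$

Now take $Y_*=V_N(\mathbf w_1,\dots,\mathbf w_{p-1},\mathbf w_{p+1})$, which has norm at most $e^{o(n)}$. The columns of $DF(z)Y_*$ span a volume comparable to $e^{N(S_p-g_p)}$. Their span contains a vector tending to $V_0\mathbf e_{p+1}$, so the norm of $\xi$ on that span is bounded below. By homogeneity, some component of $\Phi$ has supremum at least $e^{N(S_p-g_p)-o(n)}$ on $\{\|Y\|\le n^2\}$.

By the Remez inequality, the section of $W_{H_n}$ at $z$ has volume at most $e^{-2\Delta n+o(n)}$. By (1) and (2), $|T_N(\epsilon)|\le e^{-\mu s_*n+o(n)}$. Fubini's theorem shows that $H_n$ is restrictive for large $n$.

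*Step 4: few tuples fit a restrictive polynomial.* For a path $y$, let $O(y)$ be an orthonormal frame of the space $E_p$ of the shifted path $(y_i)_{i\ge n}$. Choose it measurably from that path and $(G_i)_{i>n}$. Put $Y(y)=DG_n(y_n)O(y)$. By the definition of $E_p$,
$$E_p(y)=\operatorname{Im}\big(DF(y_N)Y(y)\big).\tag{9}$$

Call a tuple of paths $(y^1,\dots,y^k)$ *fitted* if both conditions below hold:

- the points $x_n,y_n^1,\dots,y_n^k$ are pairwise at least $e^{-bn}$ apart;
- some restrictive $H\in\mathcal H_n$ has $(y_N^a,Y(y^a))\in W_H$ for every $a$.

Condition as in (I) at level $n$, and on $x_N$. This fixes the sets $W_H$ and the frames. When the first condition holds, Lemma A.1 bounds the joint density of the $k$ pairs $(y_N^a,Y(y^a))$ by $Ce^{L_kbn}=Ce^n$. A union bound over $\mathcal H_n$ gives
$$\mathbb E\,\widehat M^{\otimes k}(\text{fitted})\le Ce^{(L+1)n}e^{-k(\mu s_*+\Delta)n}\le Ce^{-(k\mu s_*+3)n}.$$
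By Markov's inequality and Borel–Cantelli, eventually
$$\widehat M^{\otimes k}(\text{fitted})\le e^{-(k\mu s_*+2)n}.\tag{10}$$

*Step 5: a smooth manifold would supply too many.* Suppose that $(8_p)$ holds and $(8_{p+1})$ fails. Then some regular set has a subset $\mathcal A$ of positive mass on which
$$y_0\in\Sigma,\qquad E_p(y)\subset T_{y_0}\Sigma,\qquad E_{p+1}(y)\not\subset T_{y_0}\Sigma .$$
With $\epsilon_n$ as in Lemma A.5, put $\mathcal A_n(x)=\{y\in\mathcal A:|y_0-x_0|\le\epsilon_n/2\}$. We claim that for a.e. $x\in\mathcal A$ and all large $n$,
$$\widehat M(\mathcal A_n(x))\ge e^{-(\mu s_*+c)n}.\tag{11}$$
Indeed, Lemma A.4 covers the outputs of $\mathcal A$ by $C\rho^{-s}$ balls of radius $\rho=e^{-(\mu+2\zeta)n}\le\epsilon_n/4$. So the paths violating (11) have mass at most $C\rho^{-s}e^{-(\mu s_*+c)n}$, which is summable.

Fix such an $x$. Since $V_0\mathbf e_{p+1}\notin T_{x_0}\Sigma$, there is a $C^\beta$ function $h$ near $x_0$ that vanishes on $\Sigma$ and has $Dh(x_0)V_0\mathbf e_{p+1}\ne0$. Let $H$ be the Taylor polynomial of $Dh(x_0+\cdot)$ of degree $\lfloor\beta\rfloor-1$. Round its coefficients to obtain $H_n\in\mathcal H_n$. By Step 3, $H_n$ is restrictive for large $n$.

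Every $y\in\mathcal A_n(x)$ has the following properties:

- $y_N\in T_N(\epsilon)$, by Lemma A.5(a), and $\|Y(y)\|\le Cn$;
- $Dh(y_0)$ vanishes on $E_p(y)$;
- $|Dh(y_0)-H_n(y_0-x_0)|\le C\epsilon^{\beta-1}$.

By (9), it follows that $(y_N,Y(y))\in W_{H_n}$ for large $n$.

It remains to check separation. By Lemma A.5(a), any two paths of $\mathcal A_n(x)$ are within $\delta_j$ of each other at all levels $j\le n$. Apply Lemma A.6 centred at any one of them, including $x$. The paths of $\mathcal A_n(x)$ within $e^{-bn}$ of it at level $n$ have mass at most $e^{-(\mu s_*+\vartheta b/2)n}$. By (11) and $c\le\vartheta b/3$, this is a vanishing fraction of the mass of $\mathcal A_n(x)$, uniformly in the centre.

For large $n$, at least half of the mass of $\mathcal A_n(x)^k$ is therefore fitted. Since $kc\le1$,
$$\widehat M^{\otimes k}(\text{fitted})\ge\tfrac12e^{-(k\mu s_*+1)n}.$$
This contradicts (10) and completes the induction. ∎

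### A.7 Proofs of the corollaries

**Proof of Corollary 4.4.** The bounds of Theorems 4.2 and 4.3 coincide when $\alpha_m\le1+\alpha_q$, which is equivalent to $g_m\le|\lambda_{q+1}|$. This always holds for $m=q$, where $1+\alpha_q=\lambda_{q+1}/\lambda_q$. Smooth submanifolds of dimension $m<q$ are null by Theorem 4.1(i). Those of dimension $q\le m<d$ are null by Theorem 4.3. ∎

**Proof of Corollary 4.6.** We have $\lambda_1=-\log(1-c/d)$, and $\psi'(t)\sim1/t$ as $t\to\infty$. So, for fixed $i$ and $m$,
$$d\,\lambda_i\to c-\frac{i-1}2,\qquad d\,S_m\to m\Big(c-\frac{m-1}4\Big).$$
The second limit is never zero, and it is first negative at $m=\lfloor4c\rfloor+2$. Finally,
$$\frac{\lambda_{q+1}}{\lambda_q}\to\frac{q-2c}{q-1-2c}=1+\frac1{q-1-2c}.\qquad∎$$
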